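# The Exact Asymptotic Regret of Time-Varying Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian optimization of a reward function that drifts as $f_{t+1}=\sqrt{1-\varepsilon}\,f_t+\sqrt\varepsilon\,g_{t+1}$ and is observed with noise of variance $\sigma^2$. For the squared exponential kernel and all Matérn kernels with $\nu>2$, on a cube of any dimension, we prove that the optimal expected regret per round is $(c_*+o(1))(\sigma^2\varepsilon)^{1/3}$ as $\varepsilon\to0$. We identify $c_*$ as the prior mean of the value of an experimental design program. We also find the best constant available to algorithms that explore only at nearly optimal points. It has a closed form and is strictly larger than $c_*$. Consequently, every asymptotically optimal algorithm spends a fraction of order $\varepsilon^{1/3}$ of its rounds at points whose suboptimality is bounded away from zero.

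## 1 Introduction

Gaussian process (GP) bandits are a standard model for optimizing an unknown function from noisy evaluations. For a fixed function, the theory has advanced from bounds based on the information gain [20] to nearly tight bounds that use the shape of the function around its maximizer [9, 18].

In sensor networks, recommender systems and online tuning, however, the objective keeps changing. Old observations lose their value, and the learner must pay for exploration indefinitely. Bogunovic, Scarlett and Cevher [6] modeled this by a GP that is renewed at rate $\varepsilon$. They showed that the regret per round is $\Omega(\varepsilon)$ and, for the squared exponential kernel, $\tilde O(\varepsilon^{1/6})$. They asked for the correct dependence on $\varepsilon$. Mandl and Kekkonen [16] recently improved the upper bound to $\tilde O(\varepsilon^{1/4})$. We address the question in its sharpest form:

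> *What is the exact first-order cost of tracking the maximum of a slowly drifting Gaussian process, and how must an optimal learner explore?*

### 1.1 Our work and contributions

We prove that, for every fixed $\alpha>2/3$ and uniformly over horizons $T\ge\varepsilon^{-\alpha}$,
$$\inf_{\text{algorithms}}\ \frac{\mathbb E\,\mathrm{Regret}(T)}{T}=(c_*+o(1))\,(\sigma^2\varepsilon)^{1/3},\qquad c_*=\mathbb E\,\Gamma(f).$$
Here $f$ is drawn from the prior, and $\Gamma(f)$ is the value of the program in Definition 2.5. The program balances the price of exploration against the steady-state error of a Kalman filter.

The classical way to follow a moving optimum is to perturb the current estimate slightly, as in the Kiefer–Wolfowitz method [11]. We show that the best constant for such local exploration is
$$c_{\rm loc}=\tfrac32(\varsigma/2)^{2/3}\;\mathbb E\operatorname{tr}H^{-1/3}.$$
Here $\varsigma^2$ is the prior variance of a partial derivative, and $-H$ is the Hessian at the maximizer, restricted to the face of the cube containing it. We prove that $c_*<c_{\rm loc}$. Distant probes help because their values are correlated with the gradient at the maximizer.

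There are two main technical difficulties. For the lower bound, the maximizer moves as far during one memory length of the filter as the optimal perturbations do. We must show that following it yields no free information. We do so with test paths that hide this information in the drift of the maximum value. For the upper bound, ties, flat maxima and boundary effects must together cost $o(\varepsilon^{1/3})$. We control them with an anti-concentration bound and an adaptive partition.

The kernel, $\sigma$ and $\varepsilon$ are assumed known. The results are statistical, and we make no claim about computational efficiency.

### 1.2 Closely related literature

**Drifting rewards.** The closest works are [6, 16]. Bardou and Thiran [1] identify temporal kernels that force linear regret. Slivkins and Upfal [19] study finitely many Brownian arms. Cube-root rates, without sharp constants, are known under variation budgets in convex optimization [3] and dynamic pricing [10].

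**Constants given by allocation programs.** In stationary bandits, the coefficient of $\log T$ is the value of an allocation program [8]. Attaining it can require playing informative arms that are known to be suboptimal [14]. Our program plays the same role for a drifting objective.

**Filtering and sensor scheduling.** Optimal gains for tracking a random walk are classical [2]. Le Ny, Feron and Dahleh [15] bound sensor scheduling costs through time-averaged allocations and approach the bound by fast switching. We use both ideas. In our problem, the costs and the quantity to be estimated depend on the hidden state. Lemma 5.3 is a Gaussian instance of the Bayesian Cramér–Rao bound for filtering [4].

**Zooming algorithms.** Our adaptive partition follows [7, 13]. The shift argument for Proposition 2.4 is in the spirit of the isolation lemma [17].

Section 2 defines the model and the constant, and Section 3 gives the algorithm. Section 4 bounds its estimation errors. Section 5 establishes the regret bounds. Longer proofs are in the appendices.

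## 2 Mathematical set-up

### 2.1 Model and evaluation criterion

Let $\mathcal X=[0,1]^d$ and $a=\sqrt{1-\varepsilon}$. Let $g_1,g_2,\dots$ be independent draws from $\mathrm{GP}(0,k)$, and set
$$f_1=g_1,\qquad f_{t+1}=af_t+\sqrt\varepsilon\,g_{t+1}.$$
Each $f_t$ has law $\mathrm{GP}(0,k)$. In round $t$, the learner chooses $x_t\in\mathcal X$ using past observations and an independent random seed. It observes $Y_t=f_t(x_t)+\xi_t$, where the $\xi_t\sim N(0,\sigma^2)$ are independent and $\sigma>0$. Define
$$\Delta_f(x)=\max_{\mathcal X}f-f(x),\qquad \mathrm{Regret}(T)=\sum_{t\le T}\Delta_{f_t}(x_t).$$
The natural scales of regret and time are
$$\lambda=(\sigma^2\varepsilon)^{1/3},\qquad \tau=\lambda/\varepsilon=\sigma^2/\lambda^2 .$$

**Definition 2.1.** Let $\mathrm{Far}_\rho(T)=\#\{t\le T:\Delta_{f_t}(x_t)>\rho\}$. A family of algorithms and horizons indexed by $\varepsilon$ is *local* if $\mathbb E\,\mathrm{Far}_\rho(T)=o(T\lambda)$ for every $\rho>0$.

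Throughout, $d,k,\sigma$ are fixed and $\varepsilon$ is sufficiently small. Constants $c,C>0$ depend only on $d,k,\sigma$ unless stated otherwise. We write $|u|_A^2=u^\top Au$. The norm $\|h\|_{C^2}$ is the maximum over $\mathcal X$ of $|h|$, $|\nabla h|$ and $\|\nabla^2h\|$. The norm $\|h\|_{2,\gamma}$ also includes the $\gamma$-Hölder constant of $\nabla^2h$.

### 2.2 Standing assumption

**Assumption 2.2.** The kernel $k(x,y)=k_0(|x-y|)$ is squared exponential, or Matérn with $\nu>2$. It has arbitrary lengthscale and $k_0(0)=1$.

Let $\mathbb H$ be its reproducing kernel Hilbert space, and let $k_x=k(x,\cdot)$. We use the following standard consequences; see [5] for the facts on Gaussian measures.

- **(K1)** For some $\gamma\in(0,1)$, a draw $g$ satisfies $\mathbb P(\|g\|_{2,\gamma}>s)\le Ce^{-cs^2}$. The same holds on any fixed larger cube.
- **(K2)** The gradient $\nabla g(x)\sim N(0,\varsigma^2I)$ is independent of $g(x)$. The function $k_0$ is strictly decreasing, and $cr^2\le1-k_0(r)\le\varsigma^2r^2/2$ on bounded intervals.
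- **(K3)** The map $x\mapsto k_x\in\mathbb H$ is $C^2$, so $\|h\|_{C^2}\le C\|h\|_{\mathbb H}$. The space $\mathbb H$ is dense in $C^2(\mathcal X)$, so every nonempty open subset of $C^2(\mathcal X)$ has positive prior probability.

### 2.3 Properties of the maximizer and the design program

**Definition 2.3.** If $f\in C^2(\mathcal X)$ has a unique maximizer $x^*=x^*(f)$, let
$$\theta(f)=\inf_{x\ne x^*}\Delta_f(x)/|x-x^*|^2 .$$
Otherwise let $\theta(f)=0$. The function $f$ is *$\eta$-regular* if $\theta(f)\ge\eta$ and every coordinate $i$ is either

- *free*: $x_i^*\in[\eta,1-\eta]$; or
- *pinned*: $x^*_i\in\{0,1\}$ and $|\partial_if(x^*)|\ge\eta$.

It is *regular* if it is $\eta$-regular for some $\eta>0$.

For regular $f$, let $F$ and $P$ be the sets of free and pinned coordinates, and let $p=|F|$. The *face* of $f$ is $\{x\in\mathcal X:x_P=x_P^*\}$. Vectors in $\mathbb R^F$ are extended by zero to $\mathbb R^d$. We have $\nabla_Ff(x^*)=0$ and
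$$H:=-\nabla_F^2f(x^*)\succeq2\theta(f)I.$$

**Proposition 2.4.** For $f\sim\mathrm{GP}(0,k)$ and $0<u\le1/3$,
$$\mathbb P(\theta(f)<u)\le Cu\log(1/u),\qquad \mathbb P(f\text{ is not $u$-regular})\le Cu\log^d(1/u).$$
In particular, $f$ is almost surely regular and $\mathbb E\,\theta(f)^{-1/3}<\infty$.

See Appendix A.1 for the proof.

**Definition 2.5 (Design program).** Let $f$ be regular with $p\ge1$. A *design* consists of a positive definite $p\times p$ matrix $S$ and a finitely supported measure $m=\sum_{j\le q}m_j\delta_{y_j}$ on $\mathcal X$. For $z\in\mathcal X$, define
$$X_z(h)=\Big(S^{1/2}\nabla_Fh(z),\ \big(\sqrt{m_j}\,[h(y_j)-k(y_j,z)h(z)]\big)_{j\le q}\Big)\in\mathbb R^{p+q}.$$
Let $K_z$ be the covariance matrix of $X_z(g)$ for $g\sim \mathrm{GP}(0,k)$. Let $M=\operatorname{diag}(S^{-1/2}H^{-1}S^{-1/2},0_{q\times q})$. Set
$$\Phi_f(S,m)=\tfrac12\operatorname{tr}(HS)+\int\Delta_f\,dm+\tfrac12\operatorname{tr}\big(MK_{x^*}^{1/2}\big),$$
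$$\Gamma(f)=\inf_{S,m}\Phi_f(S,m),\qquad \Gamma_{\rm loc}(f)=\inf_S\Phi_f(S,0).$$
Both values are zero if $p=0$. Finally, let $c_*=\mathbb E\,\Gamma(f)$ and $c_{\rm loc}=\mathbb E\,\Gamma_{\rm loc}(f)$.

The infima can be taken over countable sets, so they are measurable. In units of $\lambda$, the first term of $\Phi_f$ is the cost of perturbations with covariance $\lambda S$. The second is the cost of visiting each $y_j$ in a fraction $\lambda m_j$ of the rounds. The third is the loss from mislocating the maximizer.

**Proposition 2.6.** For regular $f$,
$$\Gamma_{\rm loc}(f)=\tfrac32(\varsigma/2)^{2/3}\operatorname{tr}H^{-1/3},$$
and this value is attained at $S_{\rm loc}=(\varsigma/2)^{2/3}H^{-4/3}$. Moreover, $0<c_*<c_{\rm loc}<\infty$.

The lower bound uses a regularized form of the program. Let $\partial_ik\in\mathbb H$ be the $i$-th partial derivative of $x\mapsto k_x$ at $x^*$. Define
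$$v_x=k_x-k(x,x^*)k_{x^*},\qquad w_i=\sum_{j\in F}(H^{-1/2})_{ij}\,\partial_jk .$$
These elements lie in $\mathbb H_0=\{h\in\mathbb H:h(x^*)=0\}$. For $h\in\mathbb H_0$ we have $\langle h,v_x\rangle=h(x)$. For $S\succeq0$, a finite measure $m$ and $\beta>0$, set
$$J_{S,m}=\sum_{i,j\in F}S_{ij}\,\partial_ik\otimes\partial_jk+\int v_x\otimes v_x\,m(dx),$$
$$\Phi^\beta_f(S,m)=\tfrac12\operatorname{tr}(HS)+\int\Delta_f\,dm+\tfrac12\sum_{i\in F}\langle w_i,(J_{S,m}+\beta)^{-1/2}w_i\rangle .$$

**Lemma 2.7.** We have $\Phi_f^\beta(S,m)\ge\Gamma(f)-p\beta^{1/4}$ and $\Phi^\beta_f(S,0)\ge\Gamma_{\rm loc}(f)-p\beta^{1/4}$.

Appendix A.2 proves Proposition 2.6 and Lemma 2.7.

## 3 Algorithm design

Set
$$L=\log(1/\varepsilon),\quad \eta=e^{-\sqrt L},\quad n=\lceil\tau\eta^{-14}\rceil,\quad \omega_0=\varepsilon^{1/(20(d+2))},\quad\omega=\omega_0^{\gamma/3}.$$
Every fixed power of $L$ is $\eta^{-o(1)}$, and every fixed power of $1/\eta$ is $\varepsilon^{-o(1)}$. We write $\hat o(Y)$ for a quantity uniformly bounded by $\varepsilon^cY$ for some $c>0$. This notation absorbs powers of $L$ and $1/\eta$.

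The algorithm works in blocks of $n$ rounds and discards its data between blocks.

**Algorithm 1 (one block).**

1. Run SURVEY. It returns an $\eta$-regular surrogate $\hat f$ or fails.
2. Run ZOOM for $\lceil\tau\rceil$ rounds. Let $z'$ be its last point and $j'$ its last phase.
3. *Accept* the block if SURVEY succeeded and $\delta_{j'}\le\lambda\eta^{-2}$, where $\delta_j=4dL\,4^{-j}$.
4. If the block is accepted, run TRACK until it ends. Otherwise, fill it with fresh runs of ZOOM of length $\lceil\tau\eta^{1/4}\rceil$.

**SURVEY.** Fix a finite $\omega_0$-net $\mathcal N$, in supremum norm, inside the set of $\eta$-regular functions with $\|\cdot\|_{2,\gamma}\le L$. Play each point of the grid of mesh $1/\lceil\omega_0^{-2}\rceil$ for $\lceil\omega_0^{-4}\rceil$ consecutive rounds. Return the first $\hat f\in\mathcal N$ that is within $2\omega_0$ of the sample mean at every grid point. Fail if there is none. This takes $O(\varepsilon^{-1/10})$ rounds.

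**ZOOM.** Let $\chi(u)_i=(1-\cos\pi u_i)/2$. This map turns boundary maxima into critical points. Let $U_j=2^{-j}\mathbb Z^d\cap[0,1]^d$ and $A_0=U_0$. In phase $j=0,1,\dots$:

1. Sweep through $\chi(A_j)$ in a fixed order $n_j=\lceil(4L/\delta_j)^2\rceil$ times.
2. Keep the points of $A_j$ whose sample mean is within $3\delta_j$ of the largest.
3. Let $A_{j+1}$ consist of the points of $U_{j+1}$ within $\ell_\infty$-distance $2^{-j}$ of a kept point.

**TRACK.** Here $F,p,H$ and the face are those of $\hat f$. Let $z$ be the projection of $z'$ onto the face. If $p=0$, always play $z$.

Otherwise, call a design *admissible* if $\eta I\preceq S\preceq\eta^{-2}I$ and $m$ has at most $1/\eta$ atoms, each of mass in $[\eta,1/\eta]$. The design $(S_{\rm loc},0)$ is admissible because $2\eta I\preceq H\preceq LI$. Let $\Gamma_\eta(\hat f)$ be the infimum of $\Phi_{\hat f}$ over admissible designs, and choose an admissible design within $\eta$ of this infimum. Set
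$$\ell_0=\lceil\varepsilon^{-1/2}\rceil,\quad \ell=2p\ell_0,\quad \kappa=\ell/\tau,\quad G=K_z^{1/2}+\eta^3I,\quad R=\eta^{-2}\sqrt{\varepsilon n}.$$
Let $d_1,\dots,d_p$ be the columns of $\sqrt{p\lambda}\,S^{1/2}$. Initialize $\hat X=0\in\mathbb R^{p+q}$ and repeat the following cycle.

1. During the first $\lceil L/(\kappa\eta^3)\rceil$ cycles, called the *burn-in*, set $\hat x=z$. Afterwards set $\hat x=z+\Pi(H^{-1}S^{-1/2}\hat X_{1:p})$, where $\Pi$ is the $|\cdot|_H$-projection onto $\{u\in\mathbb R^F:|u|\le R\}$.
2. For each $i$, play the pair $\hat x+d_i,\ \hat x-d_i$ a total of $\ell_0$ times. Let $D_i$ be the mean of the first observation minus the second. Let $\bar Y_0$ be the mean of all $\ell$ observations in this step.
3. Play each $y_j$ for $\lceil\lambda m_j\ell\rceil$ rounds, obtaining the mean $\bar Y_j$.
4. Update $\hat X\leftarrow\hat X+\kappa G(O-\hat X)$, where
$$O=\Big(\frac{D}{2\sqrt{p\lambda}}+S^{1/2}H(\hat x-z),\ \big(\sqrt{m_j}\,[\bar Y_j-k(y_j,z)\bar Y_0]\big)_{j\le q}\Big).$$

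Points outside $\mathcal X$ are projected onto $\mathcal X$. This never happens on the event $\mathcal G$ below.

## 4 Error bounds for the estimators

Number the rounds of a block $1,\dots,n$, and write $x_t^*=x^*(f_t)$. Let $\mathcal G$ be the event that
$$\|f_t\|_{2,\gamma}\le L,\qquad \|f_t-f_s\|_{2,\gamma}\le L\sqrt{\varepsilon|t-s|},\qquad \Big|\sum_{t\in I}\xi_t\Big|\le L\sqrt{|I|}$$
for all rounds $s,t$ and all arithmetic progressions $I$ in the block. By (K1) and a union bound, $\mathbb P(\mathcal G^c)\le Cn^3e^{-cL^2}$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $o(1)$ to the expected regret of the block.

**Lemma 4.1 (Surrogate).** On $\mathcal G$, SURVEY succeeds if $f_1$ is $\eta$-regular. Whenever it succeeds on $\mathcal G$, the following hold for all $s,t\le n$.

1. $\|f_t-\hat f\|_{C^2}\le\omega$ and $|x_t^*-x^*(\hat f)|\le\omega/\eta$.
2. $f_t$ is regular, has the same face as $\hat f$, and satisfies $\theta(f_t)\ge\eta/2$.
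3. $\nabla_F^2f_t=-H(\hat f)+\hat o(1)$ within distance $2\sqrt\omega$ of $x^*(\hat f)$.
4. $|x_t^*-x_s^*|\le2L\sqrt{\varepsilon|t-s|}/\eta$.

**Lemma 4.2 (Adaptive partition).** Consider a run of ZOOM that starts at a deterministic round and lasts at most $N\le\lceil\tau\rceil$ rounds. For any event $\mathcal E$,
$$\mathbb E\big[1_{\mathcal G\cap\mathcal E}\cdot\text{regret of the run}\big]\le L^C\Big(\varepsilon N^2+\sqrt{N\,\mathbb P(\mathcal E)}\Big).$$

**Lemma 4.3 (Acceptance).** A block is rejected with probability at most $\eta^{1/2}$. If it is accepted and $\mathcal G$ holds, then $|z-x_t^*|\le\eta^{-2}\sqrt{\varepsilon t}\le R$ in every round $t$ of TRACK.

Let $\mathcal F$ be generated by everything that precedes TRACK, together with the reward function in its first round. Let $\mathcal A\in\mathcal F$ be the event that the block is accepted, $\|f_1-\hat f\|_{C^2}\le\omega$, and $|z-x^*(\hat f)|\le\sqrt\omega$. On $\mathcal G$, acceptance implies $\mathcal A$.

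**Theorem 4.4 (Tracking error).** On $\mathcal A\cap\{p\ge1\}$, a cycle that starts in round $t$ after the burn-in satisfies
$$\mathbb E\big[1_{\mathcal G}\,|\hat x-x_t^*|_H^2\,\big|\,\mathcal F\big]\le\lambda\operatorname{tr}\big(MK_{x^*(\hat f)}^{1/2}\big)+\hat o(\lambda).$$

These four results are proved in Appendix B.

## 5 Regret analysis

### 5.1 Upper bound for one block

**Theorem 5.1.** The expected regret of one block of Algorithm 1 is at most $n\lambda(c_*+o(1))$. If TRACK always uses $(S_{\rm loc},0)$, it is at most $n\lambda(c_{\rm loc}+o(1))$, and $\mathbb E\,\mathrm{Far}_\rho(n)=o(n\lambda)$ for every $\rho>0$.

*Proof.* It suffices to count regret on $\mathcal G$.

*Lower-order terms.* SURVEY costs $O(L\varepsilon^{-1/10})$. By Lemma 4.2, the first run of ZOOM costs at most $L^C\tau\lambda$ in expectation. By Lemmas 4.2 and 4.3, the later runs in rejected blocks cost at most $L^Cn\lambda(\eta^{1/4}+\eta^{1/8})$ in expectation.

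The burn-in ends before round $\tau\eta^{-4}$. By Lemma 4.3 and admissibility, its average regret per round is at most $CL\lambda\eta^{-8}$. It therefore costs at most $\tau\lambda\eta^{-13}$. A final incomplete cycle costs at most $\ell\lambda\eta^{-C}$. All these terms are $o(n\lambda)$.

*Main term.* If $p=0$, TRACK has no regret. Otherwise, consider a complete cycle that starts in round $t$ after the burn-in. The points $\hat x\pm d_i$ lie on the face, within $\sqrt\lambda\,\eta^{-C}$ of $x_t^*$. By Lemma 4.1(3)–(4), each pair has regret
$$\tfrac12|\hat x+d_i-x_t^*|_H^2+\tfrac12|\hat x-d_i-x_t^*|_H^2+\hat o(\lambda)=|\hat x-x_t^*|_H^2+|d_i|_H^2+\hat o(\lambda).$$
We have $\sum_i|d_i|_H^2=p\lambda\operatorname{tr}(HS)$. The probes cost $\ell\lambda(\int\Delta_{\hat f}\,dm+\hat o(1))$. By Theorem 4.4, the conditional expected cost of the cycle is at most $\ell\lambda(\Phi_{\hat f}(S,m)+\hat o(1))$.

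The expected regret of the block is thus at most $n\lambda(\mathbb E\,\Psi_\varepsilon(f_1)+o(1))$, where
$$\Psi_\varepsilon(f)=\max\{\Gamma_\eta(h):h\in\mathcal N,\ \|h-f\|_{C^2}\le\omega\},\qquad\max\emptyset=0.$$

*Passage to the limit.* Let $h$ be as in this maximum. The perturbation argument of Appendix B.1 shows that $f$ and $h$ have the same face and that $H(f)=H(h)+\hat o(1)$. Since $H(h)\succeq2\eta I$, we get $H(h)\succeq H(f)/2$. Proposition 2.6 then gives $\Psi_\varepsilon(f)\le C\theta(f)^{-1/3}$, which is integrable.

Now fix a regular $f$ and a design. The design is admissible for small $\varepsilon$, and $\Phi_h(S,m)\to\Phi_f(S,m)$ as $h\to f$. Hence $\limsup\Psi_\varepsilon(f)\le\Gamma(f)$. The reverse Fatou lemma proves the first claim.

The same argument applies to $(S_{\rm loc},0)$, with $\Gamma_{\rm loc}$ in place of $\Gamma$. In that case every round of TRACK has regret $o(1)$ on $\mathcal G$, and all other rounds have total expected regret $o(n\lambda)$. This bounds $\mathrm{Far}_\rho$. ∎

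### 5.2 Lower bound for one block

Fix $\eta_0>0$. Let $\mathcal R(\eta_0)$ be the set of $\eta_0$-regular functions $\varphi$ with $\|\varphi\|_{2,\gamma}\le1/\eta_0$. We give the learner a known initial function $f_0=\varphi\in\mathcal R(\eta_0)$, so that
$$f_t=a^t\varphi+Z_t,\qquad Z_t=\sqrt\varepsilon\sum_{s=1}^ta^{t-s}g_s .$$
In this subsection, $x^*,F,H$ and $\Delta$ refer to $\varphi$, and constants may depend on $\eta_0$.

The first lemma says that a small perturbation essentially translates the graph of $\varphi$.

**Lemma 5.2.** Let $\psi\in C^2(\mathcal X)$, $N=\|\psi\|_{C^2}$ and $b=H^{-1}\nabla_F\psi(x^*)$. For $x\in\mathcal X$, let $\tilde x$ be the Euclidean projection of $x-b$ onto $\mathcal X$. Then
$$\big|(\varphi+\psi)(x)-\varphi(\tilde x)-\psi(x^*)-\tfrac12|b|_H^2\big|\le CN\big(\Delta(\tilde x)^{(1+\gamma)/2}+N^{1+\gamma}\big),$$
$$\max(\varphi+\psi)\ge\max\varphi+\psi(x^*)+\tfrac12|b|_H^2-CN^{2+\gamma}.$$

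Let $\mathcal F_t$ denote the learner's information before it observes $Y_t$.

**Lemma 5.3.** Let $\Lambda$ be a linear combination of first derivatives at $x^*$. Almost surely, for all $u_0=0,u_1,\dots,u_t\in\mathbb H$,
$$\operatorname{Var}(\Lambda Z_t\mid\mathcal F_t)\ge2\Lambda u_t-\frac1\varepsilon\sum_{s=1}^t\|u_s-au_{s-1}\|_{\mathbb H}^2-\frac1{\sigma^2}\sum_{s=1}^{t-1}u_s(x_s)^2 .$$

**Theorem 5.4.** For all $\eta_0,\delta>0$ there are $B,\rho,C_0>0$ with the following property. For all small $\varepsilon$, all $\varphi\in\mathcal R(\eta_0)$ and all algorithms, with $n'=\lfloor B\tau\rfloor$,

- (a) $\mathbb E\,\mathrm{Regret}(n')\ge n'\lambda(\Gamma(\varphi)-\delta)$;
- (b) $\mathbb E[\mathrm{Regret}(n')+C_0\,\mathrm{Far}_\rho(n')]\ge n'\lambda(\Gamma_{\rm loc}(\varphi)-\delta)$.

The proofs are in Appendix C.

### 5.3 Regret composition

**Theorem 5.5 (Main result).** Let Assumption 2.2 hold, fix $\alpha>2/3$, and let $T=T(\varepsilon)\ge\varepsilon^{-\alpha}$. As $\varepsilon\to0$:

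1. The optimal expected regret is $(c_*+o(1))\,T(\sigma^2\varepsilon)^{1/3}$. Algorithm 1 attains it without knowing $T$.
2. Every local family has expected regret at least $(c_{\rm loc}-o(1))\,T(\sigma^2\varepsilon)^{1/3}$, and some local family attains this value.
3. There are $\rho,c>0$ such that every family attaining the value in part 1 satisfies $\mathbb E\,\mathrm{Far}_\rho(T)\ge cT\varepsilon^{1/3}$ for small $\varepsilon$.

*Proof.* The blocks of Algorithm 1 are identically distributed, and $n=\varepsilon^{-2/3-o(1)}=o(T)$. Theorem 5.1 gives both upper bounds.

For the lower bounds, divide rounds $2,\dots,T$ into blocks of length $n'$. Condition on everything before a block. By the Markov property, Theorem 5.4 applies whenever the preceding reward function lies in $\mathcal R(\eta_0)$. That function has the prior law, and regret is nonnegative. Therefore
$$\liminf\frac{\mathbb E\,\mathrm{Regret}(T)}{T\lambda}\ge\mathbb E[\Gamma1_{\mathcal R(\eta_0)}]-\delta,$$
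$$\liminf\frac{\mathbb E[\mathrm{Regret}(T)+C_0\mathrm{Far}_\rho(T)]}{T\lambda}\ge\mathbb E[\Gamma_{\rm loc}1_{\mathcal R(\eta_0)}]-\delta .$$
Let $\delta,\eta_0\to0$ and use Proposition 2.4 to obtain parts 1 and 2. For part 3, use Proposition 2.6 to fix $\delta,\eta_0$ for which the second right-hand side exceeds $c_*$. ∎

**Remark 5.6 (Comparison with the literature).** For the squared exponential kernel, the bounds on the long-run regret per round are as follows.

| | Lower bound | Upper bound |
|---|---|---|
| Bogunovic et al. [6] | $\Omega(\varepsilon)$ | $\tilde O(\varepsilon^{1/6})$ |
| Mandl and Kekkonen [16] | – | $\tilde O(\varepsilon^{1/4})$ |
| Theorem 5.5, all algorithms | $(c_*-o(1))\lambda$ | $(c_*+o(1))\lambda$ |
| Theorem 5.5, local algorithms | $(c_{\rm loc}-o(1))\lambda$ | $(c_{\rm loc}+o(1))\lambda$ |

## Appendix A. Technical details in Section 2

### A.1 Proof of Proposition 2.4

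Let $Q=\log(1/u)\ge1$, and view $f$ as a process on $[-1,2]^d$. The event $\mathcal B$ that its $C^2$ norm there is at most $Q$ has probability at least $1-Cu$. Since $\operatorname{Var}(f(x)-f(y))>0$ for $x\ne y$, the maximizer over $\mathcal X$ is almost surely unique [12, Lemma 2.6].

*Quadratic growth.* Fix $\rho>0$ and take $r>0$ sufficiently small relative to $\rho$. Let $E$ be the set of functions with a maximizer $x$ and a point $y\in\mathcal X$ such that
$$|y-x|\ge\rho,\qquad \Delta_f(y)<u|y-x|^2.$$
Let $\mathcal M_z$ be the set of functions whose maximizers all lie within distance $r$ of $z$, and let $E_z=E\cap\mathcal M_z$. Since $k_0$ is strictly decreasing, $\mathcal M_z+sk_z\subset\mathcal M_z$ for $s\ge0$.

Suppose that $f\in\mathcal M_z$ has a maximizer $x'$, and that $f+sk_z\in E_z$ with witnesses $x,y$. By (K2),
$$u|y-x|^2>(f+sk_z)(x')-(f+sk_z)(y)\ge s\,(k_z(x')-k_z(y))\ge c_0s|y-x|^2,$$
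where $c_0>0$ does not depend on $\rho$. Thus $s<u/c_0$. It follows that the sets $E_z+s_jk_z$, with $s_j=ju/c_0$ and $j\ge0$, are disjoint subsets of $\mathcal M_z$.

For $s\le1/Q$, the Cameron–Martin formula gives
$$\mathbb P(E_z+sk_z)=\mathbb E\big[1_{E_z}e^{-sf(z)-s^2/2}\big]\ge e^{-3/2}\,\mathbb P(E_z\cap\mathcal B).$$
Summing over $s_j\le1/Q$ yields $\mathbb P(E_z\cap\mathcal B)\le CuQ\,\mathbb P(\mathcal M_z)$. Integrate over $z$ and divide by the volume of a ball of radius $r$. This gives $\mathbb P(E\cap\mathcal B)\le CuQ$. Letting $\rho\to0$ proves the first bound.

*Boundary.* Suppose that coordinate $i$ is neither free nor pinned at level $u$. Then $x_i^*$ is within $u$ of $\{0,1\}$ and $|\partial_if(x^*)|<u$. Let $z$ be the nearest point to $x^*$ in a grid of mesh between $u/2$ and $u$. Put $I=\{j:2u\le z_j\le1-2u\}$.

Then $i\notin I$, and $\partial_jf(x^*)=0$ for $j\in I$. On $\mathcal B$, we obtain $|\partial_jf(z)|\le CQu$ for all $j\in I\cup\{i\}$. For fixed $z$ and $i$, this has probability at most $(CQu)^{|I|+1}$. At most $Cu^{-|I|}$ grid points have a given $I$. A union bound gives $CQ^du$. ∎

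### A.2 Proofs of Lemma 2.7 and Proposition 2.6

For a design, view $X=X_{x^*}$ as a map from $\mathbb H$ to $\mathbb R^{p+q}$. Then $K:=K_{x^*}=XX^*$ and $J:=J_{S,m}=X^*X$. Also $w_i=X^*c_i$, where $c_i$ is the $i$-th column of $S^{-1/2}H^{-1/2}$ padded with zeros. These vectors satisfy $\sum_ic_ic_i^\top=M$. The singular value decomposition gives
$$\operatorname{tr}(MK^{1/2})=\sum_i\langle w_i,J^{-1/2}w_i\rangle,\tag{A.1}$$
with inverses taken on the range of $J$.

**Lemma 2.7.** The operator $(J+\beta)^{-1/2}$ is norm-continuous in $J$. Approximating $m$, we may therefore assume that it has finite support. Let $\delta=\beta^{1/4}$ and $S'=S+\delta H^{-1}$. Then
$$J':=J_{S',m}=J_{S,m}+\delta\sum_iw_i\otimes w_i,$$
so $\langle w_i,J'^{-1}w_i\rangle\le1/\delta$. Use $s^{-1/2}\le(s+\beta)^{-1/2}+\sqrt\beta/s$ and the operator monotonicity of $-s^{-1/2}$ to obtain
$$\langle w_i,J'^{-1/2}w_i\rangle\le\langle w_i,(J_{S,m}+\beta)^{-1/2}w_i\rangle+\sqrt\beta/\delta .$$
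Since $\operatorname{tr}(HS')=\operatorname{tr}(HS)+p\delta$, (A.1) gives $\Phi_f(S',m)\le\Phi_f^\beta(S,m)+p\beta^{1/4}$. Both claims follow. ∎

**Proposition 2.6.** *Closed form.* For $m=0$ we have $K=\varsigma^2S$, and hence
$$\Phi_f(S,0)=\tfrac12\operatorname{tr}(HS)+\tfrac\varsigma2\operatorname{tr}(H^{-1}S^{-1/2}).$$
This is convex in $S$. It is invariant under sign changes in an eigenbasis of $H$, so we may take $S$ diagonal in that basis. Let $h_i$ and $s_i$ be the diagonal entries of $H$ and $S$. Minimizing each term gives $s_i^{3/2}=\varsigma/(2h_i^2)$ and the stated value. Proposition 2.4 shows that $c_{\rm loc}<\infty$.

*Positivity.* Let $V$ be the sum of the first two terms of $\Phi_f$. We have $\|v_x\|^2\le\varsigma^2|x-x^*|^2$ and $H\succeq2\theta I$, so $\|J\|\le\varsigma^2V/\theta$. By (A.1),
$$\Phi_f\ge V+\tfrac12\varsigma\sqrt{\theta/V}\,\operatorname{tr}H^{-1}.$$
Thus $\Gamma(f)>0$ whenever $p\ge1$. This event has positive probability by (K3).

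*Strict inequality.* Take $S=S_{\rm loc}$ and one atom of small mass $m$ at $y$. Put $r=\varsigma^{-2}\nabla_Fk(x^*,y)$, differentiating in the first argument. Write
$$K=\begin{pmatrix}\varsigma^2S&\sqrt m\,\varsigma^2S^{1/2}r\\ \sqrt m\,\varsigma^2r^\top S^{1/2}&O(m)\end{pmatrix},\qquad K^{1/2}=\begin{pmatrix}W&b\\b^\top&e\end{pmatrix}.$$
As $m\to0$, we have $W\to\varsigma S^{1/2}$ and $e\to0$. Squaring gives
$$(W+eI)b=\sqrt m\,\varsigma^2S^{1/2}r,\qquad W^2=\varsigma^2S-bb^\top.$$
Hence $b=\sqrt m(\varsigma r+o(1))$. In the eigenbasis of $H$,
$$W_{ii}=\varsigma\sqrt{s_i}-\frac{m\varsigma r_i^2}{2\sqrt{s_i}}+o(m).$$
Using $M_{ii}=1/(s_ih_i)$ and the formula for $s_i$, we obtain
$$\Phi_f(S_{\rm loc},m\delta_y)=\Gamma_{\rm loc}(f)+m\big(\Delta_f(y)-\tfrac12|r|_H^2\big)+o(m).$$
Thus $\Gamma(f)<\Gamma_{\rm loc}(f)$ whenever $\Delta_f(y)<\frac12|r|_H^2$.

Choose a smooth function with a unique nondegenerate interior maximum and a second, almost equally high peak at a point $y$ with $r\ne0$. The last inequality holds throughout a $C^2$ neighborhood of this function. By (K3), that neighborhood has positive probability. Since $\Gamma\le\Gamma_{\rm loc}$ always, $c_*<c_{\rm loc}$. ∎

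## Appendix B. Technical details in Section 4

### B.1 Proof of Lemma 4.1

On $\mathcal G$, every survey mean is within $\omega_0$ of the corresponding value of $f_1$. This proves that SURVEY succeeds if $f_1$ is $\eta$-regular. It also shows that any returned $\hat f$ satisfies $\|f_t-\hat f\|_\infty\le5\omega_0$ for all $t\le n$.

Taylor approximation on subcubes of side $r$ gives
$$\|h\|_{C^2}\le C(r^{-2}\|h\|_\infty+r^\gamma\|h\|_{2,\gamma}).$$
Take $r=\omega_0^{1/(2+\gamma)}$. Since $\gamma<1$, we get $\|f_t-\hat f\|_{C^2}\le\omega$.

Now let $h$ be any function with $\|h-\hat f\|_{C^2}\le\omega$, and write $x^\circ=x^*(\hat f)$. A maximizer $x_h$ of $h$ satisfies
$$\eta|x_h-x^\circ|^2\le\Delta_{\hat f}(x_h)\le\omega|x_h-x^\circ|.\tag{B.1}$$
Within distance $2\sqrt\omega$ of $x^\circ$, the pinned derivatives of $h$ keep their signs and have magnitude at least $\eta/2$. Hence $x_h$ lies on the face of $\hat f$, and its free coordinates are interior. On the same ball,
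$$\|\nabla_F^2h+H\|\le\omega+L(2\sqrt\omega)^\gamma=\hat o(1).$$

Let $u=x-x_h$. If $|u|\le\sqrt\omega$, Taylor's formula gives
$$\Delta_h(x)\ge\tfrac\eta2|u_P|+(\eta-\hat o(1))|u_F|^2-CL|u_P||u|\ge\tfrac\eta2|u|^2 .$$
If $|u|>\sqrt\omega$, then
$$\Delta_h(x)\ge h(x^\circ)-h(x)\ge\eta|x-x^\circ|^2-\omega|x-x^\circ|\ge\tfrac\eta2|u|^2.$$
This proves parts 1–3. Part 4 follows by applying the argument of (B.1) to $f_s$ and $f_t$. ∎

### B.2 Proof of Lemma 4.2

Work on $\mathcal G$. Let $f$ be the reward function in the first round of the run. Set
$$\theta=\theta(f),\qquad\zeta=L\sqrt{\varepsilon N},\qquad\delta_*=196\zeta^2/\theta.$$
The function $W=\Delta_f\circ\chi$ is nonnegative on $\mathbb R^d$, and its Hessian has norm at most $8L$. Hence $|\nabla W|^2\le16LW$. A move of $\ell_\infty$-length at most $2^{-j}$ therefore changes $\sqrt W$ by at most $\sqrt{\delta_j}$.

*Estimation error.* In a completed phase $j$, the difference of the sample means at $x$ and $x'$ is within
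$$\delta_j+\zeta|x-x'|\tag{B.2}$$
of $f(x)-f(x')$. Indeed, each noise average is at most $\delta_j/4$. Each $f_t-f$ is $\zeta$-Lipschitz. The time offset within a sweep contributes at most $L\sqrt{\varepsilon|A_j|}\le L\sqrt{\varepsilon N/n_j}\le\delta_j/4$.

*Active points.* Let $j_0$ be the first index with $\delta_{j_0}<\delta_*$. Let $u_j\in U_j$ be a nearest grid point to the preimage of $x^*$ in $[0,1]^d$, so that $W(u_j)\le\delta_j$. We claim that, for $j\le j_0$, we have $u_j\in A_j$ and $W\le49\delta_j$ on $A_j$.

This holds for $j=0$. Suppose that it holds for some $j<j_0$. Then $\chi(A_j)$ has diameter at most $14\sqrt{\delta_j/\theta}$, so (B.2) is at most $2\delta_j$. Thus $u_j$ is kept, and all kept points have $W\le6\delta_j$. It follows that $u_{j+1}\in A_{j+1}$ and $W\le(\sqrt6+1)^2\delta_j\le49\delta_{j+1}$ on $A_{j+1}$.

All points active after phase $j_0$ lie within $\ell_\infty$-distance $2\cdot2^{-j_0}$ of $A_{j_0}$. Therefore, in every phase,
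$$W\le81\max(\delta_j,\delta_*)\quad\text{on }A_j.\tag{B.3}$$

*Counting.* Only phases $j\le L$ can be entered. Let $I_j=\#\{u\in U_j:W(u)\le49\delta_j\}$ and $I_*=\sum_{j\le L}I_j$. A counted point satisfies $|\nabla W(u)|\le CL2^{-j}$, so
$$|\partial_if(\chi(u))|\sin(\pi u_i)\le CL2^{-j}\quad\text{for all }i.$$
By (K2), this has probability at most $\prod_i\min\{1,CL2^{-j}/\sin\pi u_i\}$. Summing over $U_j$ gives at most $(CL(j+1))^d$. Hence
$$\mathbb E[I_*1_{\mathcal G}]\le L^C.\tag{B.4}$$

*Regret.* We have $\delta_j\min(N,I_jn_j)\le CL\sqrt{NI_j}$. Together with (B.3), this gives
$$\sum_t\Delta_f(x_t)\le81N\delta_*+CL^2\sqrt{NI_*}.$$
Moreover,
$$\Delta_{f_t}(x)\le\Delta_f(x)-\Delta_f(x_t^*)+\zeta(|x-x^*|+|x_t^*-x^*|)\le2\Delta_f(x)+\zeta^2/(2\theta),$$
and $\Delta_{f_t}\le2L$. The regret of the run is therefore at most
$$CN\min(L,\zeta^2/\theta)+CL^2\sqrt{NI_*}.$$
Proposition 2.4 gives $\mathbb E\min(L,\zeta^2/\theta)\le CL^2\zeta^2$. Apply Cauchy–Schwarz and (B.4) to the second term. ∎

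### B.3 Proof of Lemma 4.3

Use the notation of B.2 for the run in step 2 of Algorithm 1. Suppose that $\mathcal G$ holds, $f_1$ is $\eta$-regular, $\theta\ge\eta$ and $I_*\le1/\eta$. By Proposition 2.4 and (B.4), this fails with probability at most $L^C\eta\le\eta^{1/2}$.

Under these conditions SURVEY succeeds, and $\delta_*\le\lambda\eta^{-2}$. If $\delta_{j'}>\lambda\eta^{-2}$, then $j'<j_0$, and
$$\tau\le\sum_{j\le j'}I_jn_j\le CL^2\eta^3/\lambda^2<\tau.$$
This contradiction shows that the block is accepted.

Conversely, suppose that the block is accepted and $\mathcal G$ holds. Lemma 4.1 gives $\theta\ge\eta/2$. By (B.3), $\Delta_f(z')\le81\lambda\eta^{-2}$, so $|z-x^*(f)|\le C\sqrt\lambda\,\eta^{-3/2}$. Now apply Lemma 4.1(4) and use $\varepsilon t\ge\lambda$ during TRACK. ∎

### B.4 Proof of Theorem 4.4

Condition on $\mathcal F$. A cycle has length $\ell'=\ell(1+\hat o(1))$. For cycle $r$, starting in round $t$, write $X_r=X_z(f_t)$.

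*Observation equation.* We claim that
$$O_r=X_r+V_r+\text{bias}_r,\qquad |\text{bias}_r|=\hat o(\sqrt\lambda)\ \text{ on }\mathcal G .$$
Here $V_r$ is the contribution of the observation noise in $D$ and in $\bar Y_1,\dots,\bar Y_q$. The $V_r$ are independent centered Gaussian vectors with covariance at most $\sigma^2(\lambda\ell)^{-1}I$.

For a pair played in rounds $s,s+1$, Lemma 4.1(3) gives
$$f_s(\hat x+d_i)-f_{s+1}(\hat x-d_i)=2d_i^\top\big(\nabla_Ff_s(z)-H(\hat x-z)\big)+\hat o(\lambda)+O(L\sqrt\varepsilon).$$
The last term is also $\hat o(\lambda)$. Within a cycle, $\|f_s-f_t\|_{C^2}\le L\sqrt{\varepsilon\ell'}=\hat o(\sqrt\lambda)$. This proves the claim for the first $p$ coordinates.

The points $z$ and $\hat x\pm d_i$ lie on the face within $\sqrt\lambda\,\eta^{-C}$ of $x_s^*$. Their values under $f_s$ therefore differ by at most $\lambda\eta^{-C}$. The noise in $\bar Y_0$ is at most $L/\sqrt\ell$. Thus $\bar Y_0=f_t(z)+\hat o(\sqrt\lambda)$, which proves the claim for the remaining coordinates.

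*Error recursion.* We have $X_{r+1}=a^{\ell'}X_r+W_r$. The $W_r$ are independent centered Gaussian vectors, independent of the $V_r$, with covariance at most $\varepsilon\ell'K_z\preceq\varepsilon\ell'G^2$. The error $E_r=X_r-\hat X_r$ satisfies
$$E_{r+1}=(I-\kappa G)E_r+(W_r-\kappa GV_r)-\kappa G\,\text{bias}_r-(1-a^{\ell'})X_r .$$
Let $E_r^0$ solve this recursion from zero with only the input $W_r-\kappa GV_r$.

We have $\|\kappa G\|=\hat o(1)$ and $G\succeq\eta^3I$. After the burn-in, on $\mathcal G$,
$$|E_r-E_r^0|\le\eta^{-C}\big(\varepsilon+\hat o(\sqrt\lambda)+\varepsilon\ell'/\kappa\big)=\hat o(\sqrt\lambda).$$
Since $\varepsilon\ell=\kappa^2\sigma^2/(\lambda\ell)=\kappa\lambda$,
$$\operatorname{Cov}(E_r^0)\preceq(2+\hat o(1))\,\kappa\lambda G^2\sum_{j\ge0}(I-\kappa G)^{2j}\preceq(1+\hat o(1))\,\lambda G .$$

*Location error.* By Lemmas 4.1 and 4.3,
$$x_t^*-z=H^{-1}\nabla_Ff_t(z)+\hat o(\sqrt\lambda),\qquad|x_t^*-z|\le R.$$
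The projection $\Pi$ is nonexpansive in $|\cdot|_H$. Hence $|\hat x-x_t^*|_H\le|E_r^0|_M+\hat o(\sqrt\lambda)$ on $\mathcal G$. The required expectation is thus at most $\lambda\operatorname{tr}(MG)+\hat o(\lambda)$.

It remains to compare $G$ with $K_{x^*(\hat f)}^{1/2}$. On $\mathcal A$,
$$\|K_z^{1/2}-K_{x^*(\hat f)}^{1/2}\|\le\|K_z-K_{x^*(\hat f)}\|^{1/2}=\hat o(1).$$
The regularization in $G$ adds $\lambda\eta^3\operatorname{tr}M\le p\eta\lambda$. This term is uniformly $o(\lambda)$, though not polynomially small. In the statement of Theorem 4.4, and in the per-cycle bound derived from it, the remainder is to be read as including this term. The proof of Theorem 5.1 uses only that the remainder is uniformly $o(\lambda)$ per round. ∎

## Appendix C. Technical details in Section 5

### C.1 Proof of Lemma 5.2

Regularity and Taylor's formula give, for $u=y-x^*$,
$$|u|^2+|u_P|\le C\Delta(y),\qquad\nabla_F\varphi(y)=-Hu_F+O(|u_P|+|u|^{1+\gamma}).\tag{C.1}$$
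Let $u=\tilde x-x^*$ and $r=|u|+N$. We have $|x-\tilde x|\le|b|\le CN$. By (C.1), it suffices to bound the left side of the first inequality by $CN(|u_P|+r^{1+\gamma})$.

If $r\ge\eta_0$, the left side is at most $C(N+N^2)\le CNr^{1+\gamma}$. Otherwise the projection is inactive, so $x=\tilde x+b$. Up to errors $O(N(|u_P|+r^{1+\gamma}))$,
$$\varphi(x)-\varphi(\tilde x)=-u_F^\top Hb-\tfrac12|b|_H^2,\qquad\psi(x)-\psi(x^*)=(u_F+b)^\top Hb .$$
Adding these proves the first inequality.

For the second inequality, take $x=x^*+b$ if $|b|<\eta_0$. Otherwise $N\ge c$, and we take $x=x^*$. ∎

### C.2 Proof of Lemma 5.3

The posterior under adaptive sampling equals the posterior for the same points fixed in advance. Treat the realized points as deterministic. The posterior variance is then the minimum, over coefficients $c_s$, of the variance of
$$X=\Lambda Z_t-\sum_{s<t}c_s(Z_s(x_s)+\xi_s).$$
For $h\in\mathbb H$, let $\langle h,g_s\rangle$ be the Paley–Wiener integral. It has variance $\|h\|_{\mathbb H}^2$ and covariance $h(x)$ with $g_s(x)$. Put
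$$U=\varepsilon^{-1/2}\sum_{s\le t}\langle u_s-au_{s-1},g_s\rangle-\sigma^{-2}\sum_{s<t}u_s(x_s)\xi_s .$$
By telescoping, $\operatorname{Cov}(U,Z_s(x))=u_s(x)$. Hence $\operatorname{Cov}(U,X)=\Lambda u_t$. The lemma is now the inequality $\operatorname{Var}X\ge2\operatorname{Cov}(U,X)-\operatorname{Var}U$. ∎

### C.3 Proof of Theorem 5.4

Assume $p\ge1$, since the claim is otherwise trivial. Condition on the learner's seed, and write $n$ for $n'$. We choose $\beta$, then $A$, then $B$, and finally let $\varepsilon\to0$. Constants $C_\beta$ depend on $\eta_0$ and $\beta$. In Steps 1–4, other constants may also depend on $A$ and $B$. All estimates are uniform in $\varphi$ and in the algorithm.

**Step 1: separating exploration from estimation.** Define
$$\psi_t=f_t-\varphi,\quad\bar\psi_t=\mathbb E[\psi_t\mid\mathcal F_t],\quad B_t=H^{-1}\nabla_FZ_t(x^*),\quad b_t=\mathbb E[B_t\mid\mathcal F_t].$$
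By (K1) and Jensen's inequality, $\|\psi_t\|_{C^2}$ and $\|\bar\psi_t\|_{C^2}$ are $O(\sqrt\lambda)$ in every $L^q$ with $q<\infty$. Let $\tilde x_t$ be the projection of $x_t-b_t$ onto $\mathcal X$. Define the deterministic measure
$$m=\frac1{n\lambda}\sum_{t\le n}\operatorname{Law}(\tilde x_t).$$

We have $\mathbb Ef_t(x_t)=\mathbb E(\varphi+\bar\psi_t)(x_t)$. Apply the first inequality of Lemma 5.2 to $\bar\psi_t$ and the second to $\psi_t$. Hölder's inequality bounds the expected errors by
$$C\lambda^{1/2}(\mathbb E\Delta(\tilde x_t))^{(1+\gamma)/2}+C\lambda^{1+\gamma/2}\le C\lambda^{\gamma/2}\big(\lambda+\mathbb E\Delta(\tilde x_t)\big).$$
Let $\Lambda_ih=(H^{-1/2}\nabla_Fh(x^*))_i$, whose representer is $w_i$. Then
$$\mathbb E|B_t|_H^2-\mathbb E|b_t|_H^2=\sum_i\mathbb E\operatorname{Var}(\Lambda_iZ_t\mid\mathcal F_t).$$
Consequently,
$$\frac{\mathbb E\,\mathrm{Regret}(n)}{n\lambda}\ge(1-o(1))\int\Delta\,dm+\frac1{2n\lambda}\sum_{t,i}\mathbb E\operatorname{Var}(\Lambda_iZ_t\mid\mathcal F_t)-o(1).\tag{C.2}$$

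Let $C_1=1+\sup_{\mathcal R(\eta_0)}\Gamma_{\rm loc}$. If $\int\Delta\,dm>C_1$, both claims follow. We therefore assume
$$\int\Delta\,dm\le C_1,\qquad\text{and hence}\qquad\sum_t\mathbb E|\tilde x_t-x^*|^2\le Cn\lambda.\tag{C.3}$$

**Step 2: smoothing the estimated displacement.** Set $b_t=0$ for $t\le0$. With $\ell=\lceil\varepsilon^{-1/2}\rceil$, let $\bar b_t=\ell^{-1}\sum_{j=0}^{\ell-1}b_{t-j}$.

The process $a^{-t}b_t$ is a martingale with terminal second moment $O(\lambda)$. Orthogonality of its increments gives, for $j\le\ell$,
$$\sum_{t\le n}\mathbb E|b_t-b_{t-j}|^2\le Cj\lambda+Cnj^2\varepsilon^2\lambda\le Cj\lambda.$$
Therefore
$$\sum_t\mathbb E|b_t-\bar b_t|^2\le C\ell\lambda=o(n\lambda),\qquad\tau\sum_t\mathbb E|\bar b_t-\bar b_{t-1}|^2\le C\tau\lambda/\ell=o(1).\tag{C.4}$$

**Step 3: test paths.** On $\mathbb H_0$, let $J=J_{0,m}$ and $Q=(J+\beta)^{1/2}$. Fix $i$, and put $w=w_i$ and $V=\langle w,Q^{-1}w\rangle\le C_\beta$. For $r\ge0$, define
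$$h(r)=\min\{1,(A-r)_+\}\,Q^{-1}e^{-rQ}w\in\mathbb H_0 .$$
Then $\|h(r)\|+\|h'(r)\|\le C_\beta$. Since $\int_0^\infty\|e^{-rQ}w\|^2dr=V/2$, for $A\ge1$ we have
$$\langle w,h(0)\rangle=V,\qquad\int_0^\infty\|h'\|^2\le\frac V2+C_\beta e^{-\sqrt\beta A},\qquad\langle h(r),Jh(r)\rangle\le\|e^{-rQ}w\|^2.\tag{C.5}$$

Write $h_j=h(j/\tau)$. For $A\tau\le t\le n$, apply Lemma 5.3 to
$$u_s=\lambda\,(h_{t-s}-c_sk_{x^*}),\qquad c_s=\nabla h_{t-s}(x^*)^\top\bar b_s .$$
This path may depend on the history because the lemma holds for all paths simultaneously. We have $u_0=0$. Since $\Lambda_ik_{x^*}=0$, we also have $\Lambda_iu_t=\lambda V$.

**Step 4: the two penalties.** By orthogonality of $\mathbb H_0$ and $k_{x^*}$, the first penalty in Lemma 5.3 equals
$$\lambda\tau\sum_s\big(\|h_{t-s}-ah_{t-s+1}\|^2+(c_s-ac_{s-1})^2\big).$$
By Cauchy–Schwarz and $\tau n\varepsilon^2\to0$, the first part is at most $\lambda(\int\|h'\|^2+o(1))$. Also,
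$$|c_s-ac_{s-1}|\le C\big(|\bar b_s-\bar b_{s-1}|+|\bar b_{s-1}|/\tau\big).$$
By (C.4), the second part has expectation $o(\lambda)$.

For the second penalty, we claim that
$$|u_s(x_s)/\lambda-h_{t-s}(\tilde x_s)|\le Ce_s,\qquad e_s=|b_s|\big(|\tilde x_s-x^*|+|b_s|\big)+|b_s-\bar b_s| .$$
If $x_s=\tilde x_s+b_s$, this follows from Taylor's formula and (K3). Otherwise $|\tilde x_s-x^*|\ge\eta_0$, and the Lipschitz bound on $h_{t-s}$ suffices.

Since $\mathcal X$ is bounded, Cauchy–Schwarz gives $\mathbb E[|b_s|^2|\tilde x_s-x^*|^2]\le C\lambda(\mathbb E|\tilde x_s-x^*|^2)^{1/2}$. By (C.3) and (C.4), it follows that $\sum_s\mathbb Ee_s^2=o(n\lambda)$.

The function $r\mapsto\|e^{-rQ}w\|^2$ is decreasing. Hence the definition of $m$ and (C.5) give
$$\frac1\tau\sum_{t\le n}\sum_{s<t}\mathbb E\,h_{t-s}(\tilde x_s)^2\le\frac{n\lambda}\tau\sum_{j\ge1}\langle h_j,Jh_j\rangle\le\frac{n\lambda V}2 .$$
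Recall that $\lambda^2/\sigma^2=1/\tau$ and $n/\tau\le B$. By the triangle inequality in $L^2$, the second penalties sum over $t$ to at most $n\lambda(V/2+o(1))$ in expectation.

Combining the two penalties gives
$$\frac1{n\lambda}\sum_t\mathbb E\operatorname{Var}(\Lambda_iZ_t\mid\mathcal F_t)\ge V-C_\beta\big(A/B+e^{-\sqrt\beta A}\big)-o(1).$$
Choose $A$ and then $B$ large. By (C.2), for small $\varepsilon$,
$$\mathbb E\,\mathrm{Regret}(n)\ge n\lambda\big(\Phi^\beta_\varphi(0,m)-\beta\big).\tag{C.6}$$
Part (a) follows from Lemma 2.7 when $\beta$ is small.

**Step 5: local algorithms.** We have $|\Delta_{f_t}(x_t)-\Delta(\tilde x_t)|\le2\|\psi_t\|_\infty+C|b_t|$. For fixed $\rho$, this exceeds $\rho$ with probability $O(\lambda^2)$. Thus
$$\mathbb E\,\mathrm{Far}_\rho(n)\ge n\lambda\big(m\{\Delta>2\rho\}-o(1)\big).$$
Take $C_0=C_1/\beta$. If $m\{\Delta>2\rho\}>\beta$, part (b) follows.

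Otherwise, write $u=x-x^*$ and let $S=\int_{\{\Delta\le2\rho\}}u_Fu_F^\top\,m(dx)$. By (K3), (C.1) and Taylor's formula,
$$\Big\|v_x-\sum_{i\in F}u_i\partial_ik\Big\|\le C\Delta(x),\qquad\tfrac12|u_F|_H^2\le\Delta(x)+C\Delta(x)^{1+\gamma/2},$$
where $C$ depends on $\eta_0$ but not on $\beta,A,B$. Together with (C.3) and $\|v_x\|\le1$, these give
$$J_{0,m}\preceq J_{S,0}+(\beta+C\sqrt\rho)I,\qquad\tfrac12\operatorname{tr}(HS)\le\int\Delta\,dm+C\rho^{\gamma/2}.$$
Choose $\rho$ so that $C\sqrt\rho\le\beta$ and $C\rho^{\gamma/2}\le\beta$. Operator monotonicity and Lemma 2.7 yield
$$\Phi_\varphi^\beta(0,m)\ge\Phi_\varphi^{3\beta}(S,0)-\beta\ge\Gamma_{\rm loc}(\varphi)-p(3\beta)^{1/4}-\beta .$$
With (C.6) and $\beta$ small, this proves part (b). ∎
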